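# A short proof of Kullback–Leibler approximation and consistency for finite normal mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Norets and Pelenis (2012) showed that finite mixtures of multivariate normals (FMMN) approximate, in the Kullback–Leibler distance, densities that have finite second moments and satisfy continuity and local regularity conditions. From this they deduced the consistency of Bayesian predictive densities. We give a short proof of the approximation theorem based on Fatou's lemma. The proof yields more: a density $f$ on $R^d$ lies in the Kullback–Leibler closure of FMMN if and only if it has finite second moments and $\int f\log^+ f<\infty$. For i.i.d. data from such a density, suitably growing compact parameter spaces, and priors with full support, the $L_1$ errors of the joint and conditional predictive densities vanish almost surely as the sample size, and then the number of components, tends to infinity. The argument also covers additional discrete observables with finitely many values.

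*Keywords:* Normal mixtures; Kullback–Leibler closure; Consistency; Conditional density estimation

## 1. Introduction

In this paper, we give a short proof of the main theoretical result of Norets and Pelenis (2012), henceforth NP. Those authors model a joint distribution by a finite mixture of multivariate normals (FMMN) and show that the joint and conditional predictive densities are consistent. The statistical part of their argument is standard. The hard part is their Theorem 3, which places the data generating density $f$ in the Kullback–Leibler (KL) closure of FMMN.

The difficulty is that a mixture $q$ can be close to $f$ while $\log(f/q)$ is very large on a small set. Earlier proofs control this by bounding $q$ from below in terms of the values of $f$, which takes explicit estimates and regularity of $f$. We avoid such bounds. At the outset we fix a normal density $g$ and a small weight $a>0$, and consider only densities $(1-a)q+ag$. Whatever $q$ is,

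$$\log\frac{f}{(1-a)q+ag}\le \log\frac{f}{ag}.$$

If the right side is integrable with respect to $f$, Fatou's lemma applies to every almost everywhere convergent sequence of $q$'s. At $q=f$ the KL distance is at most $-\log(1-a)$. We then smooth $f$ with a normal kernel and make the mixing distribution discrete, at an arbitrarily small cost each time.

The proof uses no partition into cubes, Riemann sum bounds, tail estimates, or coupled rates. It needs only finite second moments and $\int f\log^+f<\infty$, where $\log^+=\max\{\log,0\}$. These two conditions follow from those of NP, and they are also necessary.

Section 2 describes the model. Section 3 reviews earlier work and states the results, with Theorems 1–4 numbered as their counterparts in NP. All proofs are in the Appendix.

## 2. Normal mixture model

### 2.1. Continuous observables

The observations $Y_T=(y_1,\dots,y_T)$ are i.i.d. from a distribution $F$ with density $f$ on $R^d$. The model with $m$ components is

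$$p_\theta(y)=\sum_{j=1}^m\alpha_j\,\phi(y;\mu_j,H_j^{-1}),\qquad \theta=(\alpha_j,\mu_j,H_j)_{j=1}^m, \tag{1}$$

where $\alpha$ is a probability vector and $\phi(\cdot;\mu,H^{-1})$ is the normal density with mean $\mu$ and positive definite precision $H$. Any density of this form is called an FMMN density. We write $\phi_\sigma=\phi(\cdot;0,\sigma^2I)$.

As in NP, the parameter space $\Theta_m$ is compact. On a compact set of parameters the means are bounded, and the eigenvalues of the precisions are bounded away from zero and infinity. Hence there are constants $B,b>0$, depending on the set, such that

$$e^{-B(1+\|y\|^2)}\le p_\theta(y)\le Be^{-b\|y\|^2}. \tag{2}$$

Indeed, these bounds hold for each component and are preserved by mixing. In particular, every single FMMN density satisfies bounds of this form.

Let $\Pi_m$ be the prior on $\Theta_m$ and $\Pi_m(\cdot|Y_T)$ the posterior. Split an observation as $y=(u,v)$, with $u$ the dependent variables and $v$ the covariates. The joint and conditional predictive densities are

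$$\hat p_{m,T}(y)=\int p_\theta(y)\,\Pi_m(d\theta|Y_T),\qquad \hat p_{m,T}(u|v)=\int p_\theta(u|v)\,\Pi_m(d\theta|Y_T). \tag{3}$$

For approximation within the spaces $\Theta_m$, these spaces must grow.

**Assumption 1.** There are $\sigma_0>0$ and a Borel set $Y$ with $F(Y)=1$ such that each finite mixture of densities $\phi_\sigma(\cdot-\mu)$, with $\mu\in Y$ and $0<\sigma\le\sigma_0$, belongs to $\{p_\theta:\theta\in\Theta_m\}$ for all sufficiently large $m$.

This makes the setting of NP explicit. Suppose $\Theta_m$ restricts only the means and the eigenvalues of the precisions. Since components can be repeated, Assumption 1 holds if the upper bound on the eigenvalues tends to infinity, the lower bound is at most $\sigma_0^{-2}$, and each point of $Y$ is eventually an admissible mean. The first requirement is condition 4 of NP's Theorem 3. The other two are implicit in their Eq. (19), which places in the model a component of fixed variance and means in cubes that exhaust $Y$. Some such requirement is unavoidable: if all means had to be zero, only symmetric densities could be approximated.

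### 2.2. Discrete observables

Suppose now that $y=(x,i)$, where $x\in R^d$ and $i\in\{1,\dots,L\}$ lists the joint values of $K$ discrete variables. Following NP, partition $R^K$ into boxes $A_1,\dots,A_L$ with nonempty interiors, and let $i$ record which box contains a latent vector $z$. A normal mixture for $(x,z)$ gives

$$p_\theta(x,i)=\sum_{j=1}^m\alpha_j\int_{A_i}\phi\big((x,z);\mu_j,H_j^{-1}\big)\,dz. \tag{4}$$

Densities and integrals in $y$ now refer to the product of Lebesgue and counting measures. In Assumption 1, $Y\subset R^d$ contains $x$ with probability one. The means that must be admissible are $(\mu,c_i)$, where $\mu\in Y$ and $c_i$ is a fixed interior point of $A_i$.

## 3. Approximation and consistency of FMMN

We write $d_{KL}(f,p)=\int\log(f/p)\,dF$ and $d_{L1}(f,p)=\int|f-p|\,dy$. Conditional densities are compared by

$$d_c(f,p)=\iint|f(u|v)-p(u|v)|\,f(v)\,du\,dv.$$

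### 3.1. Earlier results

NP prove their approximation theorem by the method of Norets (2010). They assume finite second moments, continuity of $f$ outside an $F$-null set, and

$$\int\log\frac{f(y)}{\inf_{z\in C(r,y)}f(z)}\,F(dy)<\infty, \tag{5}$$

where $r>0$ is fixed and $C(r,y)$ is a cube of side $r$ containing $y$. A further condition governs how these cubes meet a sequence of partitions of the sample space. The proof coordinates three vanishing sequences, relies on two lemmas about Riemann sums and normal tails, and is repeated for discrete observables. Conditions similar to (5) appear in Wu and Ghosal (2008).

The closest later work is Nguyen (2026). His Theorem 3.4 shows that finite second moments are necessary. His Lemma 4.17 shows that NP's conditions imply $\int f\log^+f<\infty$. We reprove both facts in a few lines. His Theorem 4.2 obtains KL approximation from these two integrability conditions when $f$ is continuous and strictly positive, using uniform approximation on growing balls and several tail estimates. For densities with zeros or jumps he invokes NP's theorem and extends it to countably many scales $r$. He also shows that his sufficient classes do not exhaust the KL closure. We have not found the full characterization in Theorem 3 below in the literature.

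The ingredients of our proof are familiar. Smoothing followed by discretization is the usual route to $L_p$ approximation by mixtures; see Nguyen et al. (2020). Mixing in a fixed density to control a likelihood ratio is also an old device; see, for example, Hesterberg (1995) and Yang and Barron (1999). Both NP and Nguyen (2026) add a wide normal component, but they give it a vanishing tail probability as its weight and use it only in the tails. The simplification here comes from fixing the weight first and using that component on the whole space.

The passage from almost everywhere approximation to KL approximation could also be deduced from Li's (1999) theorem on reverse information projections onto convex classes (see Lardy et al., 2024, Theorem 1). We do not use that theorem. Our Theorems 1 and 2 rest on the same standard arguments as NP's, which go back to Berk (1966) and Jennrich (1969). We include short proofs so that the consistency result is self-contained.

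### 3.2. Theoretical results

Let

$$\kappa_m=\inf_{\theta\in\Theta_m}d_{KL}(f,p_\theta),\qquad \Theta_m^*=\{\theta\in\Theta_m:d_{KL}(f,p_\theta)=\kappa_m\}.$$

Open sets are understood relative to $\Theta_m$. We say that the posterior *concentrates on* a set if $\Pi_m(N|Y_T)\to1$ almost surely (a.s.) for every open $N$ containing that set.

**Theorem 1.** *Fix $m$. If $\kappa_m<\infty$ and the posterior concentrates on $\Theta_m^*$, then a.s.*

$$\limsup_{T\to\infty}d_{L1}(f,\hat p_{m,T})\le\sqrt{2\kappa_m},\qquad \limsup_{T\to\infty}d_c(f,\hat p_{m,T})\le2\sqrt{2\kappa_m}.$$

The next theorem supplies the concentration. A prior has *full support* if it gives positive probability to every nonempty open set. This is the form in which NP use their condition on the prior.

**Theorem 2.** *Fix $m$. Suppose that $F$ has finite second moments and $\Pi_m$ has full support. Then $l(\theta)=\int\log p_\theta\,dF$ is continuous, and a.s.*

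$$l_T(\theta)=\frac1T\sum_{t=1}^T\log p_\theta(y_t)\to l(\theta)\quad\text{uniformly on }\Theta_m.$$

*The posterior concentrates on the set of maximizers of $l$. If $\kappa_m<\infty$, this set is $\Theta_m^*$.*

It remains to determine when $\kappa_m\to0$. This is the main result.

**Theorem 3.** *For any density $f$ on $R^d$, the following are equivalent.*

(a) *$\int\|y\|^2\,dF<\infty$ and $\int\log^+f\,dF<\infty$.*

(b) *For every $\epsilon>0$ there is an FMMN density $p$ with $d_{KL}(f,p)<\epsilon$.*

(c) *There is an FMMN density $p$ with $d_{KL}(f,p)<\infty$.*

*If these conditions and Assumption 1 hold, then $\kappa_m\to0$.*

Condition (a) places no restriction on the continuity of $f$ or on the shape of its support. This matters even for simple distributions.

**Example 1.** The uniform density on any bounded Borel set of positive volume satisfies (a). Take the set to be a triangle in $R^2$. For any $r>0$, a point close enough to an acute vertex lies in no square of side $r$ contained in the triangle. The infimum in (5) is then zero with positive probability, so (5) fails.

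The following corollary recovers NP's approximation and consistency theorems. Their continuity and partition conditions are not needed.

**Corollary 1.** (i) *Finite second moments and (5) imply (a). Hence, under Assumption 1, they imply $\kappa_m\to0$.*

(ii) *Suppose that (a) and Assumption 1 hold and every $\Pi_m$ has full support. Then for every $\epsilon>0$ and all sufficiently large $m$,*

$$\lim_{T\to\infty}P\big(d_{L1}(f,\hat p_{m,t})<\epsilon\text{ and }d_c(f,\hat p_{m,t})<\epsilon\text{ for all }t\ge T\big)=1.$$

**Corollary 2.** *Theorems 1–3 and Corollary 1 hold for model (4). The moment conditions then refer to $x$, and (5) is replaced by*

$$\int\log\frac{f(x|i)}{\inf_{x'\in C(r,x,i)}f(x'|i)}\,dF<\infty, \tag{6}$$

*where $C(r,x,i)$ is a cube of fixed side $r>0$ containing $x$.*

Finally, let the number of components have a prior. We use the theorem of Schwartz (1965) in the following form (Ghosh and Ramamoorthi, 2003, Theorem 4.4.2). If a prior gives positive probability to $\{p:d_{KL}(f,p)<\epsilon\}$ for every $\epsilon>0$, then the posterior probability of each weak neighborhood of $F$ tends to one a.s.

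**Theorem 4.** *In model (1) or (4), suppose that Assumption 1 holds, every $m$ has positive prior probability, and every $\Pi_m$ has full support. Then all KL neighborhoods of $f$ have positive prior probability if and only if (a) holds. In that case the posterior is weakly consistent.*

## Appendix. Proofs

Besides the basic convergence theorems of integration and the strong law of large numbers, we use three textbook facts.

- *Pinsker's inequality:* $d_{L1}(f,p)^2\le2d_{KL}(f,p)$.
- *Scheffé's lemma:* densities that converge pointwise to a density converge in $L_1$.
- *Continuity of translation:* $\|h(\cdot-z)-h\|_1\to0$ as $z\to0$ for $h\in L_1(R^d)$. This is clear for continuous $h$ with compact support, and such functions are dense in $L_1$.

Only the last is used for Theorem 3. Note also that for any density $h$,

$$\int\log^+(h/f)\,dF\le\int (h/f)\,dF\le1. \tag{7}$$

Thus $d_{KL}(f,p)$ is well defined, and it is finite exactly when $\log(f/p)$ is $F$-integrable.

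### A.1. Continuous data

**Proof (Theorem 1).** The function $D(\theta)=d_{L1}(f,p_\theta)$ is at most 2 and is continuous by Scheffé's lemma. For $\delta>0$, the open set $N=\{D<\sqrt{2\kappa_m}+\delta\}$ contains $\Theta_m^*$ by Pinsker's inequality. Moreover,

$$\int D\,d\Pi_m(\cdot|Y_T)\le\sqrt{2\kappa_m}+\delta+2\,\Pi_m(N^c|Y_T).$$

Letting $T\to\infty$ and then $\delta\to0$ along a sequence gives

$$\limsup_{T\to\infty}\int D\,d\Pi_m(\cdot|Y_T)\le\sqrt{2\kappa_m}\quad\text{a.s.} \tag{8}$$

Next,

$$f(v)\,[f(u|v)-p_\theta(u|v)]=[f(u,v)-p_\theta(u,v)]+p_\theta(u|v)\,[p_\theta(v)-f(v)].$$

Each term on the right has $L_1$ norm at most $D(\theta)$, so $d_c(f,p_\theta)\le2D(\theta)$. By (3) and the triangle inequality, $d_{L1}(f,\hat p_{m,T})$ and $d_c(f,\hat p_{m,T})$ are at most the posterior means of $D$ and $2D$, respectively. Both claims now follow from (8). □

**Proof (Theorem 2).** Let $\omega_\delta(y)$ be the supremum of $|\log p_\theta(y)-\log p_{\theta'}(y)|$ over $\theta,\theta'\in\Theta_m$ with $\|\theta-\theta'\|\le\delta$. By uniform continuity on $\Theta_m$, $\omega_\delta(y)\to0$ as $\delta\to0$ for each $y$. By (2), $|\log p_\theta|$ and $\omega_\delta$ are bounded by a fixed multiple of $1+\|y\|^2$. Hence $\int\omega_\delta\,dF\to0$, and $l$ is continuous. Apply the strong law to $\omega_\delta$ and to $\log p_\theta$ for $\theta$ in a finite $\delta$-net of $\Theta_m$. This gives

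$$\limsup_{T\to\infty}\ \sup_{\Theta_m}|l_T-l|\le2\int\omega_\delta\,dF\quad\text{a.s.},$$

and uniform convergence follows on letting $\delta\to0$ along a sequence.

Let $l^*=\max l$, and let $N$ be an open set containing all maximizers. By compactness there is $\eta>0$ such that $l\le l^*-4\eta$ on $N^c$. The set $U=\{l>l^*-\eta\}$ is open and nonempty, so $\Pi_m(U)>0$. Once $\sup|l_T-l|\le\eta$,

$$\Pi_m(N^c|Y_T)\le\frac{\int_{N^c}e^{Tl_T}\,d\Pi_m}{\int_Ue^{Tl_T}\,d\Pi_m}\le\frac{e^{T(l^*-3\eta)}}{e^{T(l^*-2\eta)}\,\Pi_m(U)}\to0.$$

If $\kappa_m<\infty$, choose $\theta$ with $d_{KL}(f,p_\theta)<\infty$. Then $\log f=\log(f/p_\theta)+\log p_\theta$ is $F$-integrable. Therefore

$$d_{KL}(f,p_\theta)=\int\log f\,dF-l(\theta)\quad\text{for all }\theta\in\Theta_m, \tag{9}$$

which proves the last claim. □

**Proof (Theorem 3).** *(a) implies (b).* Take $Y$ and $\sigma_0$ from Assumption 1 if it is imposed. Otherwise take $Y=R^d$ and $\sigma_0=1$. Let $g=\phi_{\sigma_0}(\cdot-\mu_0)$ for some $\mu_0\in Y$, and fix $a\in(0,1)$ with $-\log(1-a)<\epsilon$. For a density $q$, put

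$$J(q)=\int\log\frac{f}{(1-a)q+ag}\,dF.$$

Then $J(f)\le-\log(1-a)<\epsilon$. By (2), the integrand is at most

$$\log\frac{f}{ag}\le\log^+f-\log a+B(1+\|y\|^2).$$

This bound does not depend on $q$, and it is $F$-integrable by (a). Fatou's lemma therefore gives

$$q_n\to q\ \text{ a.e.}\quad\Longrightarrow\quad\limsup_nJ(q_n)\le J(q). \tag{10}$$

We apply (10) twice.

First, smooth $f$. By continuity of translation and bounded convergence,

$$\|f*\phi_\sigma-f\|_1\le\int\|f(\cdot-\sigma z)-f\|_1\,\phi_1(z)\,dz\to0\quad\text{as }\sigma\to0. \tag{11}$$

So $f*\phi_\sigma\to f$ a.e. along some sequence $\sigma\to0$. By (10), we can fix $\sigma\le\sigma_0$ with $J(f*\phi_\sigma)<\epsilon$.

Second, discretize. Let $X\sim F$, and let $X_n$ be the point nearest to $X$ among the first $n$ terms of a sequence dense in $Y$, with ties broken by index. Then $X_n\to X$ a.s. By bounded convergence, for every $y$,

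$$q_n(y):=E\,\phi_\sigma(y-X_n)\to E\,\phi_\sigma(y-X)=(f*\phi_\sigma)(y).$$

By (10), $J(q_n)<\epsilon$ for some $n$. Since $X_n$ takes finitely many values, $p=(1-a)q_n+ag$ is an FMMN density, and $d_{KL}(f,p)<\epsilon$. This proves (b).

Under Assumption 1, this $p$ belongs to the model for all large $m$. Hence $\kappa_m\to0$.

*(b) implies (c).* This is immediate.

*(c) implies (a).* Let $B,b$ be the constants in (2) for $p$, and choose $C$ so that $h=Ce^{-b\|y\|^2/2}$ is a density. Where $f>0$, the upper bound in (2) gives

$$\log f\le\log B+\log\frac fp,\qquad \frac b2\|y\|^2\le\log\frac BC+\log\frac fp+\log\frac hf.$$

By (c) and (7), both right sides have $F$-integrable positive parts. □

**Proof (Corollary 1).** (i) Since $f$ integrates to at most one over $C(r,y)$, its infimum there is at most $r^{-d}$. The infimum is also at most $f(y)$. Hence, where $f(y)>0$,

$$\log^+f(y)\le\log\frac{f(y)}{\inf_{z\in C(r,y)}f(z)}+d\,|\log r|.$$

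Integrating gives the second condition in (a), and Theorem 3 applies.

(ii) By Theorem 3, $2\sqrt{2\kappa_m}<\epsilon$ for all large $m$. For each such $m$, Theorems 2 and 1 show that, a.s., both distances are below $\epsilon$ for all large $t$. This is the assertion. □

### A.2. Mixed continuous and discrete data

**Proof (Corollary 2).** Apply (2) to the mixture density of $(x,z)$. Integrate the upper bound over $z\in R^K$, and the lower bound over a bounded subset of $A_i$ with positive volume. This gives (2) for $p_\theta(x,i)$, with $\|x\|$ in place of $\|y\|$ and new constants. By dominated convergence, $p_\theta(x,i)$ is continuous in $\theta$. The proofs in A.1 now apply as written, with $\|x\|$ for $\|y\|$, except at two places.

The first is the construction in Theorem 3. Let $g$ be the density (4) with a single component of mean $(\mu_0,c_1)$ and variance $\sigma_0^2I$. Let $(X,S)\sim F$, and put

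$$w_\sigma(i,s)=\int_{A_i}\phi(z;c_s,\sigma^2I)\,dz.$$

Since $c_s$ is interior to $A_s$, $w_\sigma(i,s)\to1\{i=s\}$ as $\sigma\to0$. In place of $f*\phi_\sigma$, use

$$q^\sigma(x,i)=E\,[\phi_\sigma(x-X)\,w_\sigma(i,S)]=\sum_{s=1}^Lw_\sigma(i,s)\,\big(f(\cdot,s)*\phi_\sigma\big)(x).$$

It converges to $f$ in $L_1$, by (11) applied to each $f(\cdot,s)$. For fixed $\sigma$, use

$$q_n(x,i)=E\,[\phi_\sigma(x-X_n)\,w_\sigma(i,S)].$$

This is a density of the form (4) whose means are the finitely many values of $(X_n,c_S)$. It converges pointwise to $q^\sigma$ by bounded convergence. Thus (10) applies twice, as before.

The second is Corollary 1(i). Applied to $f(\cdot|i)$, its proof shows that (6) implies $\int\log^+f(x|i)\,dF<\infty$. This suffices because $f(x,i)\le f(x|i)$. □

**Proof (Theorem 4).** Suppose (a) holds and let $\epsilon>0$. For large $m$, the set $\{\theta\in\Theta_m:d_{KL}(f,p_\theta)<\epsilon\}$ is nonempty by Theorem 3 or Corollary 2. It is open by (9) and the continuity of $l$, so it has positive prior probability. Schwartz's theorem then gives weak consistency. Conversely, a KL neighborhood with positive prior probability contains a density from the model. Thus (c) holds, and hence (a). □
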